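# Exact sampling forces flow matching and diffusion losses to be time and state dependent Bregman divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Generator Matching loss may be any Bregman divergence that varies with the time and the noisy state. Losses used in practice often go further, with weights that depend on the clean example, or with auxiliary terms. These change the learned generator, but they need not change the samples, because errors made at different times can cancel. We prove that they cannot cancel for all data. For a broad class of smooth losses on the Gaussian path, and for the flow ODE as well as the stochastic samplers, the trained model reproduces every Gaussian mixture if and only if the loss is a time and state dependent Bregman divergence. The proof isolates a single time by means of a formula for the rate at which a rare component is generated. For stochastic samplers, every data dependent weighting in the class is biased on a dense set of data laws. We also classify the exact weightings of masked diffusion.

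## 1 Introduction

Billera, Nordlinder and Murrell [1], henceforth BNM, showed that the loss of a flow or diffusion model can depend almost freely on the time $t$ and the state $X_t$. This leaves open whether any other loss is justified. Practitioners give each training example its own range of noise levels [2], add geometric penalties to the squared error [3], and compare predictions in a feature space [4].

Such a loss generally learns the wrong generator. What is required of a generative model, however, is only that its final sample has the right law. A sampler can leave the intended probability path and return to it, and Example 4.3 gives a data dependent weight for which this happens for a whole family of data laws.

We prove a converse to BNM that assumes only that the final samples are correct (Theorem 4.2). The difficulty is that the final law depends nonlinearly on the loss at all times and states at once. To localize it, we add a very heavy and very distant atom to the data. The atom controls the sampler until a time of our choice, and then releases a small amount of mass whose distribution we can compute (Theorem 4.5). Backward uniqueness then identifies all intermediate marginals of an exact sampler, and a local argument identifies the loss.

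## 2 Preliminaries

Let $Z\sim\mu$ be the data in $\mathbb R^d$. Write $p_t^z$ for the density of $\mathcal N(tz,(1-t)^2I)$, $p_t^\mu=\int p_t^z\,\mu(dz)$ for the marginal path, and $p_0$ for the standard Gaussian. The posterior of $Z$ given $X_t=x$ is denoted by $\pi$, and its mean by $m^\mu(t,x)$. We write $\langle\rho,f\rangle=\int f\,d\rho$.

Let $\mathcal M$ be the set of finite mixtures of laws $\mathcal N(z,vI)$ with $v\ge0$. Let $\mathcal M_+$ be the subset in which every $v$ is positive.

Fix $\eta\ge0$. An $X_1$-predictor $a(t,x)$ defines the sampler
$$dX_t=\big(\beta_t\,a(t,X_t)-\kappa_tX_t\big)dt+\sqrt{2\varepsilon_t}\,dB_t,$$
$$\beta_t=\frac{1+\eta}{1-t},\qquad \kappa_t=\frac{t+\eta}{t(1-t)},\qquad \varepsilon_t=\frac{\eta(1-t)}t .$$
The case $\eta=0$ is the flow matching ODE, and $\eta=1$ is the reverse SDE of a diffusion model [5].

The initial condition is that the law of $X_t$ tends to $p_0$ in total variation as $t\downarrow0$. For smooth $a$ of linear growth this determines a unique law. When $\eta>0$, it is obtained from the Gaussian case $a=0$ by Girsanov's theorem, since $\beta_t^2/\varepsilon_t$ is bounded near $0$.

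The Kolmogorov forward equation (KFE) is $\mathcal R^a[\rho]=0$, where
$$\mathcal R^a[\rho]=\partial_t\rho+\nabla\cdot\big((\beta_ta-\kappa_tx)\rho\big)-\varepsilon_t\Delta\rho .$$
One has $\mathcal R^z[p^z]=0$, and hence $\mathcal R^{m^\mu}[p^\mu]=0$.

For $\varphi\in C_c^\infty$ and $t\le T<1$, let $u_t(x)=\mathbb E[\varphi(X_T)\mid X_t=x]$. Suppose that $\nabla a$ grows polynomially, and that $\rho\ge0$ and its derivatives have Gaussian decay. The backward equation for $u$, integrated by parts with a spatial cutoff, gives
$$\frac d{dt}\langle\rho,u\rangle=\langle\mathcal R^a[\rho],u\rangle,\tag{1}$$
$$\frac d{dt}\langle\rho,u^2\rangle=\langle\mathcal R^a[\rho],u^2\rangle+2\varepsilon_t\langle\rho,|\nabla u|^2\rangle .\tag{2}$$
In (2), the cutoff is removed by monotone convergence, which also shows that the last term is locally integrable in time.

## 3 Previous work

Bregman divergences are essentially the only losses minimized by conditional means [6, 7]. Generator Matching [8, Proposition 2] accordingly shows that they are necessary for the conditional and marginal losses to have the same gradient. These necessity results assume the correct prediction at each $(t,x)$, which is a conclusion of our theorem. BNM, and the extension to latent processes in [9], give sufficient conditions. We know of no earlier necessity result that assumes only a correct terminal law.

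It is classical that a weight depending on the outcome tilts the law being learned [10]. It is also known that drift errors which are divergence free against the marginal do not affect the marginals [11], and our proof has to exclude these separately. The picture of mixture components separating at a definite noise level appears in [12, 13]. The backward uniqueness argument in Appendix A is the standard one of [14, 15].

## 4 Result

### 4.1 Losses that depend on the data

A loss $\ell(t,x,z,a)$ scores the prediction $a$ against the clean example $z$. We assume that it is $C^1$ in $a$ and minimized at $a=z$. We call it **admissible** if, for $0<t<1$,
$$\nabla_a\ell=N(t,x,a)\,V(t,x,z,a),\qquad V=W(t,x,z)(a-z)+\psi(t,x,z,a),$$
where $N$ is any invertible matrix, $W=\operatorname{diag}(w_1,\dots,w_d)$, and:

1. The functions $w_i$ and $\psi$ are smooth for $t\in[0,1]$ and bounded, with bounded derivatives of each order, and $\inf w_i>0$.
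2. We have $\psi(t,x,z,z)=0$, and $h\cdot(\partial_aV)h\ge c|h|^2$ for some $c>0$.
3. If $\eta=0$, there is a $b$ such that $\psi=0$ whenever $|a|\ge b$.

The time distribution, and any other positive factor that does not involve $z$, can be absorbed into $N$.

**Example 4.1.** The following losses are admissible.

- Every BNM loss $D_{t,x}(z,a)$ whose potential has a continuous positive definite Hessian on $\mathbb R^d$. Here $N$ is the Hessian and $V=a-z$.
- Any such loss times a weight $w(t,x,z)$ as in condition 1. This includes per-example time distributions.
- The loss $\sum_iw_i(t,x,z)(a_i-z_i)^2+\alpha|\Phi(a)-\Phi(z)|^2$, with per-coordinate weights and a perceptual term. The feature map $\Phi$ is smooth and bounded with bounded derivatives, and $\alpha\ge0$ is small. If $\eta=0$, we also take $\Phi$ constant outside a ball.

For $\mu\in\mathcal M$, the **trained predictor** $\Gamma^\mu(t,x)$ is the stationary point of the conditional expected loss, that is, the solution $a$ of $\mathbb E_\pi V(t,x,Z,a)=0$. By strong monotonicity it exists, is unique and is smooth for $t<1$. We often suppress $(t,x)$. Conditions 1 and 2 give, for all $a$,
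$$c|a-z|\le|V|\le C|a-z|,\qquad |\partial_xV|\le C|a-z|,\qquad |\Gamma^\mu-a|\le C|\mathbb E_\pi V(Z,a)| .\tag{3}$$
In particular $\Gamma^\mu$ has linear growth and $\nabla\Gamma^\mu$ has polynomial growth, locally uniformly in $t<1$.

Let $q_t^\mu$ be the law of the sampler with predictor $\Gamma^\mu$. We say that $\ell$ is **exact at** $\mu$ if $q_T^\mu\to\mu$ weakly as $T\uparrow1$.

**Theorem 4.2.** Let $d\ge1$ and $\eta\ge0$, and let $\ell$ be admissible. The following are equivalent.

- (a) $\ell$ is exact at every $\mu\in\mathcal M_+$.
- (b) $W$ does not depend on $z$, and $\psi=0$.
- (c) For all $t\in(0,1)$ and $x$, there is a Bregman divergence $D_{t,x}$ such that
$$\ell(t,x,z,a)=D_{t,x}(z,a)+\ell(t,x,z,z).$$

**Example 4.3.** For a restricted family of data laws, errors at different times can cancel exactly. Let $d=1$, $\eta=0$ and $\mu=\lambda\delta_1+(1-\lambda)\delta_{-1}$. Put $y=x/(1-t)$ and let $F$ be the standard normal distribution function. Weight the squared error by $w=F(zy)/p_t^z(x)$. The trained predictor and the flow are
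$$\Gamma=\frac{F(y)-(1-\lambda)}{\lambda F(y)+(1-\lambda)F(-y)},\qquad \dot y=\frac{\Gamma}{(1-t)^2}.$$
If $F(X_0)>1-\lambda$, then $y\to\infty$, $\Gamma\to1$ and $X_t\to1$. Under the opposite inequality, $X_t\to-1$. The sampler is therefore exact for every $\lambda$, although $\Gamma$ is not the posterior mean.

**Remark 4.4.** Theorem 4.2 does not cover weights whose dependence on $z$ is unbounded, non-diagonal matrix weights that depend on $z$, or losses such as $|a-z|$ that have no quadratic part. Its proof uses data laws with distant components. We do not know whether it holds for data confined to a fixed ball, or whether condition 3 can be dropped.

### 4.2 A rare component reads the loss at a single time

Let $\nu\in\mathcal M_+$ have components of a common variance. By Lemma A.1, its sampler $X^\nu$ extends to $t=1$. For $\varphi\in C_c^\infty$, put $U_t(x)=\mathbb E[\varphi(X_1^\nu)\mid X_t^\nu=x]$.

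Fix $t_0\in(0,1)$ and a coordinate $j$. Write $s(t)=t/(1-t)$ and $s_0=s(t_0)$. For $R\ge1$ define
$$\zeta=Re_j,\qquad M=e^{s_0^2R^2/2},\qquad \mu_R=\frac{\nu+M\delta_\zeta}{1+M},$$
$$r_t(x)=\int\frac{w_j(t,x,z)}{w_j(t,x,\zeta)}\,p_t^z(x)\,\nu(dz).$$

**Theorem 4.5.** For every admissible loss, exact or not,
$$\lim_{R\to\infty}\ \limsup_{T\uparrow1}\ \big|M\langle q_T^{\mu_R},\varphi\rangle-\langle r_{t_0},U_{t_0}\rangle\big|=0 .$$

Thus the rare component is generated as if its own sampler had been started at time $t_0$ from the measure $r_{t_0}/M$. For a weight $w(t,z)$, the mass of that measure is the true frequency of the component multiplied, asymptotically, by $\int w(t_0,z)\nu(dz)/w(t_0,\zeta)$.

*Proof.* By linearity, assume $0\le\varphi\le1$. Write $\Gamma=\Gamma^{\mu_R}$, $p=p^\nu$ and $P=Mp^\zeta$, and let $u$ be as in (1) for the predictor $\Gamma$. Fix $0<\delta<\frac12\min(t_0,1-t_0)$ and put $t_\pm=t_0\pm\delta$.

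The letter $K$ denotes a function $C(1+|x|)^C$, and $G$ a function $Ce^{-c|x|^2}$. The constants may change from line to line, but do not depend on $R,T,\delta$ unless a subscript says so. A term $o(1)$ vanishes in the iterated limit of the theorem, for fixed $\delta$. We take $R$ large throughout.

We have $ce^{-C|x|^2}\le p\le G$ for $t\in[0,1]$, and each posterior moment of $\nu$ is at most $K$. The predictor solves
$$\int V(z,\Gamma)\,p^z\,\nu(dz)+P\,V(\zeta,\Gamma)=0.\tag{4}$$
So (3) gives
$$|\Gamma-\Gamma^\nu|\le KR\,\frac P{P+p},\qquad |\Gamma-\zeta|\le KR\,\frac p{P+p}.\tag{5}$$

**Step 1: the end of the path.** For $t\ge3/4$ and $|x|\le R/2$, we have $|x-t\zeta|\ge R/4$. By (5),
$$\beta_t|\Gamma-\Gamma^\nu|\le C(1-t)^{-d-1}\exp\Big(CR^2-\frac{R^2}{32(1-t)^2}\Big).$$
Choose $t_1>\max\big(\frac34,\frac{1+t_0}2\big)$, independent of $R$, so that this is at most $1$ for $t\ge t_1$. By Lemma A.1, the drift on $\{t\ge t_1,\ |x|\le R/2\}$ is then at most $C_1R$, with $C_1$ independent of $t_1$. Increase $t_1$ so that $C_1(1-t_1)\le1/8$ and $s_0(1-t_1)\le1/4$.

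Consider a path with $|X_{t_1}|\ge R/2$ and $|X_T|\le R/4$. After its last visit to the sphere of radius $R/2$, the noise must move it by at least $R/8$. The noise has total variance $O((1-t_1)^2)$ on $[t_1,1]$, so this has probability at most $Ce^{-cR^2/(1-t_1)^2}$. The same bound holds for the $p_{t_1}^\zeta$-mass of $\{|x|\le R/2\}$.

Increase $t_1$ once more so that both bounds are at most $CM^{-2}$. Then
$$u_{t_1}(x)\le CM^{-2}\ \text{ for }|x|\ge R/2,\qquad \langle P_{t_1},u_{t_1}\rangle=o(1).\tag{6}$$

From now on $t_1$ is fixed. For $t\le t_1$ we have $|\nabla\log P|\le KR$, and differentiating (4) gives
$$(P+p)|\nabla\Gamma|\le Kp\,(1+|\Gamma|)+KRP\,|\Gamma-\zeta|.\tag{7}$$
By (5), the right side is at most $KR^2p$. Therefore
$$|\mathcal R^\Gamma[P]|=\beta_t\big|\nabla\cdot\big(P(\Gamma-\zeta)\big)\big|\le KR^2\min(P,p)\qquad(t\le t_1).\tag{8}$$

**Step 2: before $t_0$.** The process $\xi_t=(X_t-t\zeta)/(1-t)$ solves
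$$d\xi_t=-\omega_t\xi_t\,dt+\frac{\beta_t}{1-t}(\Gamma-\zeta)\,dt+\sqrt{2\omega_t}\,dB_t,\qquad\omega_t=\frac\eta{t(1-t)}.$$
In this variable,
$$P=(2\pi)^{-d/2}(1-t)^{-d}\,e^{(s_0^2R^2-|\xi|^2)/2}.\tag{9}$$

Choose $s(t_-)<\sigma_1<\sigma_2<s_0$. Start the sampler at $(t,x)$ with $t\le t_-$ and $|x|\le\sqrt R$, so that $|\xi_t|\le\sigma_1R$. While $|\xi|\le\sigma_2R$, (5) and (9) show that $|\Gamma-\zeta|$ is exponentially small in $R^2$. During that period, and up to time $t_1$, the Itô drift of $Y=e^{|\xi|^2/4}$ at time $\tau$ is at most
$$\omega_\tau\Big(\frac d2-\frac{|\xi|^2}4\Big)Y+Y\le\frac C\tau+Y.$$
By optional stopping, $|\xi|$ reaches $\sigma_2R$ before $t_1$ with probability at most
$$Ce^{-\sigma_2^2R^2/4}\big(e^{\sigma_1^2R^2/4}+\log(1/t)\big).$$
If it does not, then $|X_{t_1}|\ge R/2$ and (6) applies. Hence
$$u_t(x)\le C\big(1+\log(1/t)\big)e^{-c_\delta R^2}\qquad(t\le t_-,\ |x|\le\sqrt R).$$

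As $t\downarrow0$, the initial condition gives $\langle P_t,u_t\rangle\to M\langle q_T^{\mu_R},\varphi\rangle$. Apply (1) to $P$ on $(0,t_-]$. By (8) the residual is at most $R^2G$, and also $r\le G$. We obtain
$$M\langle q_T^{\mu_R},\varphi\rangle=\langle(P+r)_{t_-},u_{t_-}\rangle+o(1).\tag{10}$$

**Step 3: after $t_0$.** For $t_+\le t<1$ and $|x|\le\sqrt R$, (9) gives
$$P\le(1+s(t))^d\,e^{-c_\delta s(t)^2R^2}.$$
So the bound (8) integrates to $o(1)$ over $[t_+,t_1]\times\mathbb R^d$. By (1) and (6), $\langle P_{t_+},u_{t_+}\rangle=o(1)$.

By (5), the same estimate shows that $\beta_t|\Gamma-\Gamma^\nu|\to0$ uniformly for $t\in[t_+,1)$ and $x$ in a compact set. Drive both samplers by the same Brownian motion. Lemma A.1 and Gronwall's lemma give $u_{t_+}(x)=U_{t_+}(x)+o(1)$ for each $x$. Since $r\le G$,
$$\langle(P+r)_{t_+},u_{t_+}\rangle=\langle r_{t_+},U_{t_+}\rangle+o(1).\tag{11}$$

**Step 4: crossing $t_0$.** We show that $\rho=P+r$ nearly solves the KFE on $[t_-,t_+]$. Define
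$$k_i=\int w_i(z)\,p^z\,\nu(dz),\qquad Q_i=\frac\rho{Pw_i(\zeta)+k_i}.$$
The key estimate is
$$Q_i\le C,\qquad|\partial_iQ_i|\le K.\tag{12}$$
For $i=j$ it holds because the choice of $r$ makes $Q_j=1/w_j(\zeta)$. For $i\ne j$, the derivative $\partial_i\log P=-x_i/(1-t)^2$ does not involve $R$. Every positive summand in the numerator and denominator of $Q_i$ then has logarithmic $x_i$-derivative at most $K$.

Equation (4) says that $\Gamma=\bar\Gamma+\Xi$, where
$$\rho\,\bar\Gamma_i=P\zeta_i+Q_i\int w_i(z)z_i\,p^z\,\nu(dz),$$
$$\rho\,\Xi_i=-Q_i\Big(P\psi_i(\zeta,\Gamma)+\int\psi_i(z,\Gamma)\,p^z\,\nu(dz)\Big).$$
Since $\mathcal R^\zeta[P]=0$, the heavy atom drops out of the first residual:
$$\mathcal R^{\bar\Gamma}[\rho]=\mathcal R^0[r]+\beta_t\nabla\cdot(\rho\bar\Gamma-P\zeta).$$
By (12), this is bounded by $G$ in absolute value. Write $\iint$ for integration over $[t_-,t_+]\times\mathbb R^d$. Then (1) gives
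$$\big|\langle\rho_{t_+},u_{t_+}\rangle-\langle\rho_{t_-},u_{t_-}\rangle\big|\le C\delta+|\mathcal E|,\qquad \mathcal E=\iint\beta_t\,u\,\nabla\cdot(\rho\,\Xi).\tag{13}$$

To bound $\mathcal E$, note that $\partial_t\log P\le-cR^2$ for $|x|\le\sqrt R$ in this time window. For any $A>0$ we have $\min(P,A^2/P)=Ae^{-|\log(P/A)|}$. For $|x|\le\sqrt R$ we integrate this in time, and for larger $|x|$ we bound it by $A$. This gives
$$\iint K\min\big(P,\alpha^2G^2/P\big)\le C\alpha R^{-2}\qquad\text{for all }\alpha>0.\tag{14}$$

*The case $\eta>0$.* Boundedness of $\psi$ gives $|\Xi|\le C$. The bound $|\psi(\zeta,\Gamma)|\le C|\Gamma-\zeta|$ and (5) give $|\Xi|\le KRp/(P+p)$. Treating $P\le p$ and $P>p$ separately,
$$\rho|\Xi|^2\le G+C\min\big(P,R^2G^2/P\big).$$
By (14), $I:=\iint\rho|\Xi|^2\le C\delta+C/R$.

Let $J=\iint\rho|\nabla u|^2$. Since $u^2\le u$, Step 3 gives $\langle\rho_{t_+},u_{t_+}^2\rangle\le C$. Apply (2) and integrate the term containing $\Xi$ by parts. This yields $J\le C+C\sqrt{IJ}$, so $J\le C$. Another integration by parts gives
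$$|\mathcal E|\le C\sqrt{IJ}\le C\sqrt\delta+o(1).$$

*The case $\eta=0$.* By condition 3, $\Xi$ vanishes outside $\{|\Gamma|\le b\}$. On that set, (3) and (4) give $cRP\le Kp$, so $P\le G/R$. By (7) and (12),
$$|\nabla\cdot(\rho\,\Xi)|\le G+KR^2P\,\mathbf 1_{\{P\le G/R\}}\le G+KR^2\min\big(P,R^{-2}G^2/P\big).$$
By (14), $|\mathcal E|\le C\delta+C/R$.

In both cases, (10), (11) and (13) give
$$\big|M\langle q_T^{\mu_R},\varphi\rangle-\langle r_{t_+},U_{t_+}\rangle\big|\le C\sqrt\delta+o(1).$$
Finally let $\delta\downarrow0$, using the continuity of $U$ and the bound $r+|\partial_tr|\le G$. ∎

### 4.3 Proof of Theorem 4.2

**(a) implies (b).** We proceed in three steps.

**Step 1: the intermediate marginals.** Fix $\nu,t_0,j,\varphi$ as in Section 4.2, and take $R$ so large that $\varphi$ is supported in $\{|x|\le R/2\}$. Let $\mu_{R,h}$ be $\mu_R$ with $\delta_\zeta$ replaced by $\mathcal N(\zeta,hI)$, for $0\le h\le1$. Put $S=t^2h+(1-t)^2$.

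For $t\ge3/4$ and $|x|\le R/2$, the distant component has posterior probability at most $C_RS^{-d/2}e^{-R^2/(32S)}$. Given that component, the posterior formulas in Appendix A yield $\mathbb E|Z-\Gamma^\nu|\le C_R(1-t)/S$. By (3), the drift of the sampler is therefore bounded on this region, uniformly in $h$. Hence $T\mapsto\langle q_T^{\mu_{R,h}},\varphi\rangle$ is Lipschitz on $[3/4,1)$, uniformly in $h$.

For fixed $T<1$, the predictors converge locally uniformly as $h\downarrow0$, under a common linear bound. So $q_T^{\mu_{R,h}}\to q_T^{\mu_R}$, by Girsanov's theorem if $\eta>0$ and by ODE stability if $\eta=0$. Exactness for $h>0$ now implies
$$\lim_{T\uparrow1}\langle q_T^{\mu_R},\varphi\rangle=\frac{\langle\nu,\varphi\rangle}{1+M}.$$

By Arzelà–Ascoli, along some sequence $R\to\infty$ the functions $w_j(\cdot,\cdot,Re_j)$ converge locally uniformly, with all derivatives, to a function $\bar w(t,x)\ge c$. This sequence does not depend on $\nu$ or $t_0$. Set
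$$\bar r_t^{\,\nu}(x)=\int\frac{w_j(t,x,z)}{\bar w(t,x)}\,p_t^z(x)\,\nu(dz).$$
Theorem 4.5 gives $\langle\bar r_{t_0}^{\,\nu},U_{t_0}\rangle=\langle\nu,\varphi\rangle$ for every $\varphi$. So the sampler of $\nu$ carries $\bar r_{t_0}^{\,\nu}$ to $\nu$. By exactness it also carries $q_{t_0}^\nu$ to $\nu$, and Lemma A.2 gives $q_{t_0}^\nu=\bar r_{t_0}^{\,\nu}$. As $t_0$ was arbitrary,
$$\mathcal R^{\Gamma^\nu}[\bar r^{\,\nu}]=0,\qquad \bar r_0^{\,\nu}=p_0.\tag{15}$$
As the common variance tends to zero, $\Gamma^\nu$ and $\bar r^{\,\nu}$ converge locally uniformly for $t<1$. Hence (15) holds for every finitely supported $\nu$ as well.

**Step 2: the weights.** Take $\nu=\delta_z$, for which $\Gamma^\nu=z$. By (15), $\bar r^{\,\delta_z}$ and $p^z$ solve the same KFE, and both tend to $p_0$ in $L^1$ as $t\downarrow0$. By (1) they coincide, that is, $w_j(t,x,z)=\bar w(t,x)$.

This applies to each $j$, so $W$ does not depend on $z$, and $\bar r^{\,\nu}=p^\nu$. Subtracting $\mathcal R^{m^\nu}[p^\nu]=0$ from (15) gives
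$$\nabla\cdot\big(p^\nu(\Gamma^\nu-m^\nu)\big)=0\qquad\text{for every finitely supported }\nu.\tag{16}$$

**Step 3: the auxiliary term.** Fix $t\in(0,1)$ and $x$. Every finitely supported probability $\pi$ is the posterior at $(t,x)$ of some $\nu$. With $\tilde\psi=W^{-1}\psi$, the predictor solves
$$\Gamma+\mathbb E_\pi\tilde\psi(Z,\Gamma)=m.$$
Put $\tau=t/(1-t)^2$ and $H_\pi=I+\mathbb E_\pi\partial_a\tilde\psi(Z,\Gamma)$. By condition 2, $H_\pi^{-1}$ is bounded. Since $\nabla_x\log\pi(z)=\tau(z-m)$, differentiation in $x$ gives
$$\nabla m=\tau\operatorname{Cov}_\pi,\qquad H_\pi\nabla\Gamma=\tau\operatorname{Cov}_\pi+O(1+\mathbb E_\pi|Z|),$$
with constants independent of $\pi$. Moreover $\Gamma-m$ is bounded, and $\nabla\log p^\nu=O(1+\mathbb E_\pi|Z|)$. So (16) implies
$$\operatorname{tr}\big[(H_\pi^{-1}-I)\operatorname{Cov}_\pi\big]=O(1+\mathbb E_\pi|Z|).\tag{17}$$

Fix $z,m,h\in\mathbb R^d$. For small $\theta,\theta'>0$, take
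$$\pi=(1-\theta-\theta')\,\delta_z+\theta\,\delta_{z+(m-z)/\theta}+\frac{\theta'}2\big(\delta_{z+h/\theta'}+\delta_{z-h/\theta'}\big).$$
Its mean is $m$, its first absolute moment is bounded, and $\theta'\operatorname{Cov}_\pi\to hh^{\mathsf T}$ as $\theta'\to0$.

The map $F(a)=a+\tilde\psi(z,a)=z+W^{-1}V(z,a)$ is a diffeomorphism of $\mathbb R^d$, by strong monotonicity. As $\theta,\theta'\to0$, (3) gives $\Gamma\to F^{-1}(m)$, and hence $H_\pi^{-1}\to\nabla(F^{-1})(m)$. Multiply (17) by $\theta'$, let $\theta'\to0$, and then let $\theta\to0$. For $g=F^{-1}-\mathrm{id}$ we get
$$h\cdot\nabla g(m)\,h=0\qquad\text{for all }m,h.$$

So $\nabla g$ is antisymmetric, and
$$\partial_k\partial_lg_i=-\partial_k\partial_ig_l=\partial_l\partial_ig_k=-\partial_l\partial_kg_i .$$
Thus $g$ is affine. It is bounded because $\psi$ is, and $g(z)=0$. Hence $g=0$, which means $\psi(t,x,z,\cdot)=0$.

**(b) implies (c).** This is the classical argument of [6, 7]. Fix $(t,x)$, so that $\nabla_a\ell(z,a)=H(a)(a-z)$ with $H=NW$. Define
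$$f_k(a)=\ell(0,a)-\ell(e_k,a),\qquad \phi(a)=a\cdot f(a)-\ell(0,a).$$
Then $\nabla f_k=He_k$ and $\nabla\phi=f$, so $\nabla^2\phi=H$. Therefore $\ell(z,\cdot)$ and $D_\phi(z,\cdot)$ have the same gradient, and they differ by $\ell(z,z)$. The minimizer $z$ is the only stationary point, so $D_\phi(z,a)>0$ for $a\ne z$. Thus $\phi$ is strictly convex.

**(c) implies (a).** This is the direction treated by BNM. Under (c), $V$ is affine in $z$ and vanishes at $z=a$, so $\Gamma^\mu=m^\mu$. Then (1) gives $q_T^\mu=p_T^\mu$, which tends to $\mu$. ∎

### 4.4 The bias is not confined to extreme data

The laws $\mu_R$ are very unbalanced. For weighted losses and stochastic samplers, analytic continuation removes this feature.

**Corollary 4.6.** Let $\eta>0$, and let $\ell$ be admissible with $\psi=0$ and with $W$ depending on $z$. There is a $\mu^*\in\mathcal M_+$ such that, for every $\mu\in\mathcal M_+$, the loss is exact at $\mu_\lambda=(1-\lambda)\mu+\lambda\mu^*$ for at most countably many $\lambda\in[0,1]$. In particular, it is biased at laws arbitrarily close in total variation to any element of $\mathcal M_+$.

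*Proof.* When $\psi=0$, each coordinate of the predictor of a mixture is a convex combination of those of its components. By Lemma A.1, the sampler of any law in $\mathcal M_+$ then extends to $t=1$, and any two such predictors differ by at most $C(1-t)^2(1+|x|)$. Also $\sup_t\mathbb E e^{c|X_t|^2}<\infty$ for some $c>0$. This follows from Gronwall's lemma, by comparison with the Gaussian case $a=0$ on $(0,\frac12]$ and by linear growth of the drift on $[\frac12,1]$.

By Theorem 4.2, choose $\mu^*$ and $\varphi\in C_c^\infty$ with $\langle q_1^{\mu^*}-\mu^*,\varphi\rangle\ne0$. Put $f(\lambda)=\langle q_1^{\mu_\lambda}-\mu_\lambda,\varphi\rangle$. With $k_i=\int w_ip^z\mu(dz)$ and $k_i^*=\int w_ip^z\mu^*(dz)$,
$$\Gamma_i^{\mu_\lambda}=\Gamma_i^\mu+\frac{\lambda k_i^*}{(1-\lambda)k_i+\lambda k_i^*}\big(\Gamma_i^{\mu^*}-\Gamma_i^\mu\big).$$
Near any $\lambda_0\in(0,1)$, the fraction is holomorphic in $\lambda$ and bounded uniformly in $(t,x)$. So
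$$g_\lambda=\frac{\beta_t}{\sqrt{2\varepsilon_t}}\big(\Gamma^{\mu_\lambda}-\Gamma^{\mu_{\lambda_0}}\big)$$
has a power series in $\lambda-\lambda_0$ with no constant term, whose $n$-th coefficient is at most $C^n(1+|x|)$.

Under the sampler of $\mu_{\lambda_0}$, the Girsanov density $\exp\big(\int g_\lambda\cdot dB-\frac12\int g_\lambda\cdot g_\lambda\,dt\big)$ is then almost surely holomorphic near $\lambda_0$. By the exponential moment bound, it is bounded in $L^2$ on a small disc. Hence $f$ is real analytic on $(0,1)$.

As $\lambda\uparrow1$, the relative entropy of the sampler of $\mu^*$ with respect to that of $\mu_\lambda$ tends to zero, by dominated convergence. So $f(\lambda)\to f(1)\ne0$, and $f$ has at most countably many zeros. ∎

### 4.5 Masked jump models

For masked diffusion, the analogous statement about weights is elementary and needs no regularity. Let the data be words of length $n$ over a finite alphabet with at least two letters. Each position is unmasked at an independent uniform time, and receives a letter drawn from the model's prediction.

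Give the cross entropy at a masked position $i$ a positive measurable weight $w_i(t,x,z)$. The trained probability of a letter $c$ is then proportional to $\sum w_i(t,x,z)\mu(z)$, summed over the words $z$ that are consistent with $x$ and have $z^i=c$.

**Theorem 4.7.** This sampler is exact for all data laws if and only if, for almost every $t$ and all $x$ and masked $i$, the weight $w_i(t,x,z)$ is the same for all $z$ consistent with $x$.

*Proof.* Such weights cancel from the prediction, which proves sufficiency.

For necessity, let $\mu$ be supported on two words $z,z'$, with odds $\lambda=\mu(z')/\mu(z)$. Let $I$ be the first position to be unmasked among those where $z$ and $z'$ differ, and let $T$ be its time. The letter drawn there determines the output. Put
$$\Omega=\frac{w_I(T,X_{T-},z')}{w_I(T,X_{T-},z)}.$$
The law of $\Omega$ does not depend on $\lambda$, and exactness says that
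$$\mathbb E\,\frac\Omega{1+\lambda\Omega}=\frac1{1+\lambda}\qquad\text{for all }\lambda>0.$$
Letting $\lambda\downarrow0$ gives $\mathbb E\Omega=1$. The case $\lambda=1$ is then equality in Jensen's inequality for a strictly concave function, so $\Omega=1$ almost surely.

The triple $(T,I,X_{T-})$ has positive density at every $(t,i,x)$ with $0<t<1$, $z^i\ne z'^i$ and $x$ consistent with both words. So the two weights agree there for almost every $t$. Two words that agree at $i$ are compared through a third that differs from both at $i$. ∎

## A The sampler of a Gaussian mixture

Throughout, $\ell$ is admissible and $\nu=\sum_k\alpha_k\mathcal N(z_k,vI)$ with $v>0$. Put $S_t=t^2v+(1-t)^2$.

**Lemma A.1.** The predictor $\Gamma^\nu$ is smooth on $[0,1]\times\mathbb R^d$, and
$$\Gamma^\nu(t,x)=\frac{tv}{S_t}\,x+O\big((1-t)^2\big)\qquad\text{uniformly in }x.$$
The drift of its sampler is smooth on $(0,1]\times\mathbb R^d$. It equals $\gamma_tx+O(1-t)$, where $\gamma$ is smooth on $(0,1]$.

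*Proof.* The posterior is a mixture of Gaussians, with weights that are smooth on $[0,1]\times\mathbb R^d$. The means and the common standard deviation are
$$m_k=\frac{tv}{S_t}x+\frac{(1-t)^2}{S_t}z_k,\qquad (1-t)\sqrt{v/S_t}.$$
So $\mathbb E_\pi V(Z,a)$ is smooth up to $t=1$, and the implicit function theorem gives the smoothness of $\Gamma^\nu$.

We have $\mathbb E_\pi|Z-m^\nu|^2\le C(1-t)^2$. Expand $V(Z,m^\nu)$ around $Z=m^\nu$. The constant term vanishes and the linear term has mean zero, so $|\mathbb E_\pi V(Z,m^\nu)|\le C(1-t)^2$. The estimate for $\Gamma^\nu$ follows from (3).

The drift is $\big[(1+\eta)\Gamma^\nu-(1+\eta/t)x\big]/(1-t)$, and its numerator vanishes at $t=1$. The same is true of the numerator of $\gamma_t=\beta_ttv/S_t-\kappa_t$. ∎

**Lemma A.2.** Let $0<t_0<1$. If the sampler of $\nu$, started at time $t_0$ from either of two finite measures, gives the same measure at time $1$, then the two measures are equal.

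*Proof.* If $\eta=0$, Lemma A.1 shows that the flow from $t_0$ to $1$ is a diffeomorphism.

Let $\eta>0$. Multiply the process by $c_t=\exp(-\int_{t_0}^t\gamma)$ and change time by $ds=c_t^2\varepsilon_t\,dt$. The remaining drift is $O(1-t)$, and $\varepsilon_t$ is comparable to $1-t$. So the difference $f$ of the two evolutions solves
$$\partial_sf=\Delta f-\nabla\cdot(Af)$$
on a finite interval $[0,s_*]$, with $A$ bounded and $f(s_*)=0$.

For bounded drift, the transition density over time $s\le s_*$ is at most $Cs^{-d/2}$ [16]. Thus $f(s)\in L^2$ for $s>0$. On $[s,s_*]$, $f$ is the usual energy solution, with $f\in L^2(H^1)$ and $f'\in L^2(H^{-1})$.

Work in the Hilbert space $H^{-1}$, with $\Lambda=1-\Delta$. Then $g=f'+\Lambda f$ satisfies $\|g\|\le C\|\Lambda^{1/2}f\|$. While $f\ne0$, the quotient $Q=\|\Lambda^{1/2}f\|^2/\|f\|^2$ obeys
$$Q'=\frac{2}{\|f\|^2}\Big(\langle\Lambda f-Qf,g\rangle-\|\Lambda f-Qf\|^2\Big)\le\frac{\|g\|^2}{2\|f\|^2}\le CQ.$$
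So $Q$ stays bounded, and $(\log\|f\|)'\ge-Q-C\sqrt Q$ is bounded below. A nonzero $f(s)$ therefore cannot vanish at $s_*$. Hence $f(s)=0$ for all $s>0$, and $f(0)=0$ by weak continuity. ∎
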